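# Saturation of errors in the inexact accelerated proximal point algorithm and FISTA on coercive problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Güler's accelerated proximal point algorithm and FISTA, with constant stepsize and no safeguard, when proximal points and gradients are inexact. For errors of fixed size, the classical estimates grow without bound with the number of iterations. We prove that this growth stops if the iterates stay within a distance $D$ of a minimizer. This holds when the domain is bounded, and also when the sublevel sets are bounded and the errors are small enough. After $N$ steps with precision $\tau\le D$, the objective gap is $O(1/N^2+\tau^{2/3}D^{4/3})$ for errors of type 1, in the sense of Salzo and Villa, and $O(1/N^2+\tau D)$ for errors of type 2. Both error terms are attained. If the sublevel sets are bounded, the objective values converge under all vanishing errors of type 2, and under errors of type 1 of size $o(k^{-1/2})$. If the objective grows at least like $\|x\|^{4/3}$, vanishing errors of type 1 suffice. These thresholds are sharp. We also determine, for constant stepsizes, which parts of Güler's 1992 statement on the inexact algorithm are true.

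**Keywords:** accelerated proximal point algorithms, FISTA, accumulation of errors, nonsummable errors

**Mathematics Subject Classification:** 90C25 (65K05, 65K10)

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\min_{x\in\mathcal H}F(x),\qquad F=f+g, \tag{P}$$

where $f$ is convex and smooth, and $g$ is proper, convex and lower semicontinuous. The standard accelerated method for (P) is

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_{\lambda g}\big(y_k-\lambda\nabla f(y_k)\big),$$

with Nesterov's coefficients $\beta_k\approx1-3/k$. For $f=0$ it is Güler's accelerated proximal point algorithm [10], and in general it is FISTA [5]. It achieves $F(x_k)-F^*=O(1/k^2)$. In many applications the proximal point comes from an inner solver, and one needs to know how accurate that solver must be.

Güler considered errors of size $O(k^{-q})$ in the sense of Rockafellar [16]. He stated that the algorithm converges for $q>1/2$, with rate $O(k^{-2})+O(k^{1-2q})$. Salzo and Villa [17] found a gap in the proof and distinguished three types of approximation, Rockafellar's being type 3. They obtained essentially Güler's conclusions for type 2. For type 1, which contains the other two, they proved convergence when $q>3/2$.

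Schmidt, Le Roux and Bach [18] improved the last condition to $q>1$ when a minimizer exists. Further results are in [2, 3, 4, 20]. For a fixed precision $\tau$, the resulting bounds after $N$ steps contain the terms

$$N^2\tau^2\quad\text{(types 1 and 3)},\qquad N\tau^2\quad\text{(type 2)}.$$

These bounds, and the analysis of Devolder, Glineur and Nesterov [9], are the basis of the common view that the accelerated method accumulates errors. Nonvanishing errors can be handled for methods without inertia [12, 13, 21]. For the accelerated gradient method with constant stepsize, the recent survey [6] describes convergence to an approximate solution under a fixed error level as unclear.

We show that on coercive problems the accumulation is a transient. As long as the iterates stay within a distance $D\ge\tau$ of a minimizer, the two terms above can be replaced by

$$\min\{N^2\tau^2,\ \tau^{2/3}D^{4/3}\}\qquad\text{and}\qquad\min\{N\tau^2,\ \tau D\}.$$

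Both are of the exact order for every $N$. If the sublevel sets are bounded and $\tau$ is small enough, we prove that the iterates do stay bounded. The algorithm is not modified, it knows neither $\tau$ nor $D$, and the full stepsize $\lambda=1/L$ is allowed.

For variable precisions $\tau_k$, each condition in the following table guarantees $F(x_k)\to F^*$. In no entry can $o$ be replaced by $O$. Sufficiency in the first row follows from the known estimates.

| Assumption on $F$ | Types 1 and 3 | Type 2 |
|---|---|---|
| A minimizer exists | $\tau_k=o(1/k)$ | $\tau_k=o(k^{-1/2})$ |
| The sublevel sets are bounded | $\tau_k=o(k^{-1/2})$ | $\tau_k=o(1)$ |
| $F$ grows at least like $\Vert x\Vert^{4/3}$ | $\tau_k=o(1)$ | $\tau_k=o(1)$ |

Thus Güler's condition $q>1/2$ is the correct one for coercive functions, although it is insufficient in general. His rate is false for $3/4<q<2$.

Sharpness refers throughout to this particular algorithm. Smaller error terms can be obtained by changing it, for instance by projecting an auxiliary sequence onto a known compact set [8] or by weakening the inertia [3]. Our results are also compatible with the lower bound in [9], which concerns estimates that are linear in the oracle error, the analogue of $\tau^2$.

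The proof starts from the classical mechanical energy [1, 7] and keeps a dissipation term which is usually discarded. A term of this kind appears in [17, Remark 4]. It is related to the gradient correction of [19], which is exploited in [14] for exact iterations on strongly convex functions. We show that this term controls the whole energy along any bounded trajectory, without strong convexity. The reason is that a fast trajectory in a bounded set must turn, and the discrete algorithm loses energy at each turn. To quantify this we perturb the energy by a cross term, a device familiar from damped wave equations [11].

Section 2 fixes the setting, and Section 3 proves the energy estimates. Section 4 derives the convergence results, and Section 5 shows that they are sharp. Section 6 treats the one-parameter family of algorithms of [17], in which exactly one member fails to tolerate vanishing errors on bounded domains.

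## 2 General setting

### 2.1 Assumptions

The function $f:\mathcal H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The stepsize $\lambda>0$ is constant and $\lambda L\le1$. If $f=0$, then $\lambda$ is arbitrary.

We assume that $F$ has a minimizer $x^*$ and set $F^*=F(x^*)$. We call $F$ *coercive* if its sublevel sets are bounded. In finite dimension, this is equivalent to boundedness of the set of minimizers.

### 2.2 Inexact computations of the proximal point

Recall that $\xi\in\partial_\epsilon g(z)$ means $g(x)\ge g(z)+\langle\xi,x-z\rangle-\epsilon$ for all $x$.

**Definition 1** ([17]). A point $z$ is an approximation of $\operatorname{prox}_{\lambda g}(y)$ with precision $\tau$

- of *type 1*, if it minimizes $g+\|\cdot-y\|^2/(2\lambda)$ up to $\tau^2/(2\lambda)$;
- of *type 2*, if $(y-z)/\lambda\in\partial_{\tau^2/(2\lambda)}g(z)$;
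- of *type 3*, if $z=\operatorname{prox}_{\lambda g}(y+e)$ for some $\|e\|\le\tau$.

By [17, Lemma 1], $z$ is of type 1 if and only if there are $e$ and $\delta$ with $\|e\|^2+\delta^2\le\tau^2$ and $(y-z+e)/\lambda\in\partial_{\delta^2/(2\lambda)}g(z)$. In particular, types 2 and 3 are special cases of type 1.

### 2.3 The algorithm

Given $x_{-1}=x_0\in\operatorname{dom}F$ and $\beta_k\in[0,1]$, we consider any sequence satisfying

$$\left\lfloor\begin{array}{l}y_k=x_k+\beta_k(x_k-x_{k-1}),\\[1mm] \dfrac{y_k-x_{k+1}+e_k}{\lambda}-\nabla f(y_k)\in\partial_{\delta_k^2/(2\lambda)}\,g(x_{k+1}),\qquad\|e_k\|\le\varepsilon_k .\end{array}\right. \tag{IA}$$

Proximal errors with precision $\tau_k$ are covered by taking $(\varepsilon_k,\delta_k)$ equal to $(\tau_k,\tau_k)$, $(0,\tau_k)$ and $(\tau_k,0)$ for types 1, 2 and 3, respectively. An error of norm $\sigma_k$ in the gradient adds $\lambda\sigma_k$ to $\varepsilon_k$.

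By *standard inertia* we mean

$$t_0=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad\beta_0=0,\qquad\beta_{k+1}=\frac{t_k-1}{t_{k+1}}.$$

Then $(k+2)/2\le t_k\le k+1$. The differences $t_{k+1}-t_k$ decrease and equal $1/2+O(1/k)$. Consequently

$$1-\beta_k\le\frac4{k+2},\qquad1-\beta_k=\frac3k+O\Big(\frac{\log k}{k^2}\Big). \tag{1}$$

We write

$$R=\|x_0-x^*\|,\qquad v_k=x_k-x_{k-1},\qquad d_k=y_k-x_{k+1},$$

and define the *energy*

$$E_k=\lambda\big(F(x_k)-F^*\big)+\tfrac12\|v_k\|^2 .$$

Replacing $(f,g)$ by $(\lambda f,\lambda g)$, we assume in all proofs that $\lambda=1$ and that $\nabla f$ is $1$-Lipschitz. Numerical constants are not optimized.

## 3 Energy estimates

### 3.1 The basic inequality and the classical bound

For a differentiable function $\phi$, let $B_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. If $0\le B_\phi(x,y)\le\frac12\|x-y\|^2$ for all $x,y$, then by [15, Theorem 2.1.5]

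$$B_\phi(x,y)\ge\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2 . \tag{2}$$

This applies both to $f$ and to $\frac12\|\cdot\|^2-f$. Set

$$w_k=d_k-\nabla f(y_k)+\nabla f(x_{k+1}).$$

By (IA), we have $w_k+e_k\in\partial_{\delta_k^2/2}F(x_{k+1})$.

**Lemma 1.** *Let $\lambda=1$. For every $z\in\mathcal H$,*

$$\begin{aligned}F(x_{k+1})+\tfrac12\|x_{k+1}-z\|^2\le{}&F(z)+\tfrac12\|y_k-z\|^2+\langle e_k,x_{k+1}-z\rangle+\tfrac12\delta_k^2\\&-\tfrac12\|w_k\|^2-\tfrac12\|\nabla f(y_k)-\nabla f(z)\|^2 .\end{aligned}$$

*Proof.* From (IA) and the two instances of (2) we get

$$\begin{aligned}g(x_{k+1})&\le g(z)+\langle d_k+e_k-\nabla f(y_k),x_{k+1}-z\rangle+\tfrac12\delta_k^2,\\ f(x_{k+1})&\le f(y_k)+\langle\nabla f(y_k),x_{k+1}-y_k\rangle+\tfrac12\|d_k\|^2-\tfrac12\|w_k\|^2,\\ f(y_k)&\le f(z)+\langle\nabla f(y_k),y_k-z\rangle-\tfrac12\|\nabla f(y_k)-\nabla f(z)\|^2 .\end{aligned}$$

Add these inequalities and use $\langle d_k,x_{k+1}-z\rangle+\frac12\|d_k\|^2=\frac12\|y_k-z\|^2-\frac12\|x_{k+1}-z\|^2$. □

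The next estimate is essentially that of [18, 20]. We include the proof because we need it for the whole energy.

**Lemma 2.** *With standard inertia, for every $N\ge1$,*

$$E_N\le\frac{10}{(N+1)^2}\bigg(R+2\sum_{k<N}t_k\varepsilon_k+\Big(\sum_{k<N}t_k^2\delta_k^2\Big)^{1/2}\bigg)^2 .$$

*In particular, if $\varepsilon_k\le\varepsilon$ and $\delta_k\le\delta$, then*

$$E_N\le30\Big(\frac{R^2}{(N+1)^2}+N^2\varepsilon^2+N\delta^2\Big). \tag{3}$$

*Proof.* Put $t_{-1}=0$, $\nu_0=x_0$, $\nu_{k+1}=x_k+t_kv_{k+1}$, and

$$S_k=t_{k-1}^2(F(x_k)-F^*)+\tfrac12\|\nu_k-x^*\|^2 .$$

For $z_k=(1-1/t_k)x_k+x^*/t_k$ we have $t_k(y_k-z_k)=\nu_k-x^*$ and $t_k(x_{k+1}-z_k)=\nu_{k+1}-x^*$. Lemma 1, convexity of $F$ and the identity $t_k^2-t_k=t_{k-1}^2$ give

$$S_{k+1}\le S_k+t_k^2\langle e_k,x_{k+1}-z_k\rangle+\tfrac12t_k^2\delta_k^2 . \tag{4}$$

Hence $M=\max_{k\le N}\sqrt{2S_k}$ satisfies $M^2\le R^2+2M\sum_{k<N}t_k\varepsilon_k+\sum_{k<N}t_k^2\delta_k^2$. So $M$ is at most the quantity in the large parentheses of the statement.

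Each $x_k$ is a convex combination of $\nu_0,\dots,\nu_k$. Therefore $t_{N-1}\|v_N\|=\|\nu_N-x_{N-1}\|\le2M$, and $E_N\le5M^2/(2t_{N-1}^2)\le10M^2/(N+1)^2$. □

### 3.2 Bounded trajectories forget their past

In this subsection the $\beta_k\in[0,1]$ are arbitrary. With $\lambda=1$, define $u_k=\nabla f(y_k)-\nabla f(x_k)$, and define the *dissipation* $\Delta_k\ge0$ by

$$\Delta_k^2=\|w_k\|^2+\|u_k\|^2+(1-\beta_k^2)\|v_k\|^2 .$$

Lemma 1 with $z=x_k$ reads

$$E_{k+1}\le E_k-\tfrac12\Delta_k^2+\langle e_k,v_{k+1}\rangle+\tfrac12\delta_k^2 . \tag{5}$$

The key point is that the dissipation controls the energy, up to a telescoping term. Let $\tilde f=B_f(\cdot,x^*)$ and

$$P_k=v_k-\nabla\tilde f(x_k),\qquad V_k=\langle P_k,x_k-x^*\rangle+\tilde f(x_k).$$

The terms involving $\tilde f$ are what allows the full stepsize $1/L$.

**Lemma 3.** *Let $\lambda=1$. If $\|x_k-x^*\|\le D$, then $|V_k|\le2D\sqrt{E_k}$. If also $\|x_{k+1}-x^*\|\le D$, then*

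$$E_{k+1}\le V_{k+1}-V_k+3D\Delta_k+D\|e_k\|+\tfrac12\delta_k^2 . \tag{6}$$

*Proof.* Since $-\nabla f(x^*)\in\partial g(x^*)$, we have $0\le\tilde f\le F-F^*$. By (2), $\|\nabla\tilde f\|^2\le2\tilde f$. By convexity,

$$0\le\langle\nabla\tilde f(x_k),x_k-x^*\rangle-\tilde f(x_k)\le D\|\nabla\tilde f(x_k)\| .$$

Thus $|V_k|\le D\big(\|v_k\|+\sqrt{2(F(x_k)-F^*)}\big)\le2D\sqrt{E_k}$.

Next, $v_{k+1}=\beta_kv_k-d_k$ and the definitions of $w_k$ and $u_k$ give

$$P_{k+1}-P_k=-w_k-u_k-(1-\beta_k)v_k .$$

As $(1-\beta_k)^2\le1-\beta_k^2$, it follows that $\|P_{k+1}-P_k\|\le\sqrt3\,\Delta_k$. Therefore

$$\begin{aligned}V_{k+1}-V_k&=\langle P_{k+1}-P_k,x_k-x^*\rangle+\langle P_{k+1},v_{k+1}\rangle+\tilde f(x_{k+1})-\tilde f(x_k)\\&=\langle P_{k+1}-P_k,x_k-x^*\rangle+\|v_{k+1}\|^2-B_f(x_k,x_{k+1})\\&\ge\tfrac12\|v_{k+1}\|^2-\sqrt3\,D\Delta_k .\end{aligned}$$

Finally, $w_k+e_k\in\partial_{\delta_k^2/2}F(x_{k+1})$ implies

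$$F(x_{k+1})-F^*\le D(\Delta_k+\|e_k\|)+\tfrac12\delta_k^2 .$$

The last two inequalities together give (6). □

**Theorem 1.** *Consider (IA) with arbitrary $\beta_k\in[0,1]$. Suppose that $\|x_k-x^*\|\le D$ for $n\le k\le N$, and that $\varepsilon_k\le\varepsilon$ and $\delta_k\le\delta$ for $n\le k<N$. Then, for every $\eta\in(0,1]$,*

$$E_N\le3e^{-\eta(N-n)/4}E_n+50\,\eta D^2+\frac{9\varepsilon^2}{\eta^2}+\frac{6\delta^2}{\eta}. \tag{7}$$

*Proof.* Let $W_k=E_k-\eta V_k+2\eta^2D^2$. By Lemma 3, $\eta|V_k|\le\frac12E_k+2\eta^2D^2$. Hence

$$\tfrac12E_k\le W_k\le\tfrac32E_k+4\eta^2D^2 . \tag{8}$$

Add $\eta$ times (6) to (5). Using $3\eta D\Delta_k-\frac12\Delta_k^2\le\frac92\eta^2D^2$ and $\eta D\|e_k\|\le\frac12\eta^2D^2+\frac12\|e_k\|^2$, we obtain

$$W_{k+1}+\eta E_{k+1}\le W_k+5\eta^2D^2+\langle e_k,v_{k+1}\rangle+\tfrac12\|e_k\|^2+\delta_k^2 . \tag{9}$$

Now $\langle e_k,v_{k+1}\rangle\le\frac\eta2E_{k+1}+\varepsilon^2/\eta$. By (8), we also have $\frac\eta2E_{k+1}\ge\frac\eta3W_{k+1}-\frac43\eta^3D^2$. Therefore

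$$\Big(1+\frac\eta3\Big)W_{k+1}\le W_k+Q,\qquad Q=7\eta^2D^2+\frac{3\varepsilon^2}{2\eta}+\delta^2 .$$

Since $1+\eta/3\ge e^{\eta/4}$, iteration gives $W_N\le e^{-\eta(N-n)/4}W_n+3Q/\eta$. Applying (8) at the indices $n$ and $N$ yields (7). □

**Remark 1.** The parameter $\eta$ belongs to the analysis only, so it may be chosen after the errors are known. The effect is due to the discretization. In the continuous model $\ddot x+\frac3t\dot x+\nabla F(x)=e(t)$ with $F(x)=x^2/2$, the vanishing perturbation $e(t)=3t^{-1}\cos t$ sustains the solution $x(t)=\sin t$ forever.

### 3.3 Confinement of the iterates

If $\operatorname{dom}F$ is bounded, Theorem 1 applies directly. For general coercive functions, the theorem itself can be used to prove boundedness. Let

$$\rho(r)=\sup\{\|x-x^*\|:\lambda(F(x)-F^*)\le r\}.$$

Convexity gives $\rho(sr)\le s\rho(r)$ for $s\ge1$.

**Lemma 4.** *Let $F$ be coercive, $r>0$ and $D\ge\max\{\rho(10r),\sqrt r\}$. Suppose that $E_n\le r$ and that, for all $k\ge n$,*

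$$\varepsilon_k\le\frac{r^{3/2}}{4000D^2},\qquad\delta_k\le\frac r{4000D}. \tag{10}$$

*Then $\|x_k-x^*\|\le D$ for all $k\ge n$.*

*Proof.* The claim holds for $k=n$. Assume that it holds for $n\le k\le N$. With $\eta=r/(400D^2)$, each of the last three terms in (7) is at most $r/8$. Hence $E_N\le4r$.

By (5) and $\langle e_N,v_{N+1}\rangle\le\frac12E_{N+1}+\varepsilon_N^2$, we get $E_{N+1}\le2E_N+2\varepsilon_N^2+\delta_N^2\le10r$. So $\|x_{N+1}-x^*\|\le\rho(10r)\le D$. □

## 4 Convergence analysis of the algorithm

### 4.1 Errors of fixed size

**Theorem 2.** *Consider (IA) with standard inertia. Suppose that $\|x_k-x^*\|\le D$, $\varepsilon_k\le\varepsilon\le D$ and $\delta_k\le\delta\le D$ for all $k$. Then, for every $N\ge1$,*

$$\lambda\big(F(x_N)-F^*\big)\le\frac{30R^2}{(N+1)^2}+700\Big(\min\{N^2\varepsilon^2,\varepsilon^{2/3}D^{4/3}\}+\min\{N\delta^2,\delta D\}\Big). \tag{11}$$

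*The assumption on the iterates holds in each of the following cases:*

1. *$\operatorname{dom}F$ lies in the ball with center $x^*$ and radius $D$;*
2. *$F$ is coercive, and there is $r>0$ with $r\ge\lambda(F(x_0)-F^*)$ and $D\ge\max\{\rho(10r),\sqrt r\}$ such that (10) holds for all $k$.*

*Proof.* Case 1 is clear, and case 2 is Lemma 4 with $n=0$.

If $\varepsilon=\delta=0$, then (11) follows from (3). Otherwise set

$$\eta=\max\{(\varepsilon/D)^{2/3},\ \delta/D\}\in(0,1].$$

Then $\varepsilon^2\le\eta^3D^2$ and $\delta^2\le\eta^2D^2$. If $N\le1/\eta$, both minima in (11) equal their first entries, and (3) suffices.

Let $N>1/\eta$ and $n=\lceil1/\eta\rceil\le2/\eta$. Since $R\le D$, (3) gives $E_n\le210\,\eta D^2$. Theorem 1 then gives

$$E_N\le3E_n+65\,\eta D^2\le700\,\eta D^2 .$$

The number $\eta D^2$ equals $\varepsilon^{2/3}D^{4/3}$ or $\delta D$. Because $N>1/\eta$, it is the value of the corresponding minimum in (11). □

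For example, take $g=0$, a coercive $f$, $\lambda=1/L$, and gradient errors of norm at most $\sigma$. If $\sigma$ is small enough for case 2 to apply, Nesterov's method satisfies

$$f(x_N)-f(x^*)=O\big(LR^2/N^2+L^{1/3}\sigma^{2/3}D^{4/3}\big)$$

uniformly in $N$. This answers the question in [6] for coercive functions and small errors.

### 4.2 Vanishing errors

**Theorem 3.** *Let $F$ be coercive, and let $\varepsilon_k\to0$ and $\delta_k\to0$ in (IA). Assume one of the following conditions:*

1. *$\varepsilon_k=0$ for all $k$, that is, the errors are of type 2;*
2. *$\liminf_{\|x\|\to\infty}F(x)/\|x\|^{4/3}>0$, which includes the case of a bounded domain;*
3. *the inertia is standard and $\varepsilon_k=o(k^{-1/2})$.*

*Then $(x_k)$ is bounded, $F(x_k)\to F^*$ and $x_k-x_{k-1}\to0$. Every weak cluster point of $(x_k)$ is a minimizer. In cases 1 and 2, the $\beta_k\in[0,1]$ are arbitrary.*

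*Proof.* Put $r_n=\max\{1,E_n\}$ and $D_n=\max\{\rho(10r_n),\sqrt{r_n}\}$. There is a constant $K$ with $D_n\le Kr_n$ for all $n$. We check that Lemma 4 applies with $(r,D)=(r_n,D_n)$ when $n$ is large.

The condition on $\delta_k$ holds because $r_n/D_n\ge1/K$. The condition on $\varepsilon_k$ is trivial in case 1. In case 2, we have $D_n\le K'r_n^{3/4}$, so $r_n^{3/2}/D_n^2$ is bounded away from zero.

In case 3, Lemma 2 gives $r_n=o(n)$. Hence

$$\frac{D_n^2}{r_n^{3/2}}\,\sup_{k\ge n}\varepsilon_k\le K^2\sqrt{r_n}\,\sup_{k\ge n}\varepsilon_k\to0 .$$

Thus in all cases $D=\sup_k\|x_k-x^*\|$ is finite.

In (7), let first $N\to\infty$ and then $n\to\infty$. This gives $\limsup_NE_N\le50\,\eta D^2$ for every $\eta\in(0,1]$, so $E_N\to0$. The assertion on cluster points follows from weak lower semicontinuity. □

**Theorem 4.** *Consider (IA) with standard inertia, exact gradients and proximal precision $\tau_k=O(k^{-q})$. Suppose that $(x_k)$ is bounded, as it is under Theorem 3. For errors of type 1,*

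$$F(x_k)-F^*=\begin{cases}O(k^{-2q/3})&\text{if }0<q<3/2,\\O(k^{2-2q})&\text{if }3/2\le q<2.\end{cases}$$

*For errors of type 2,*

$$F(x_k)-F^*=\begin{cases}O(k^{-q})&\text{if }0<q<1,\\O(k^{1-2q})&\text{if }1\le q<3/2.\end{cases}$$

*Proof.* The second line of each formula is the known estimate of Lemma 2.

For the first lines, note that $(E_k)$ is bounded, by Theorem 1 with $n=0$ and $\eta=1$. Apply the theorem again with $n=\lfloor N/2\rfloor$. Take $\eta=N^{-2q/3}$ for type 1, and $\eta=N^{-q}$ for type 2. The last three terms in (7) are then $O(\eta)$. Since $\eta N$ is a positive power of $N$, the first term decays faster than any power of $N$. □

Unbiased random errors in the gradient behave like errors of type 2.

**Corollary 1.** *Suppose that $\operatorname{dom}F$ lies in the ball with center $x^*$ and radius $D$. With standard inertia, let*

$$x_{k+1}=\operatorname{prox}_{\lambda g}\big(y_k-\lambda(\nabla f(y_k)+\zeta_k)\big),$$

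*where $\zeta_k$ has zero mean conditionally on the past and $\mathbb E\|\zeta_k\|^2\le\sigma_k^2$. If $\sigma_k\to0$, then $\mathbb EF(x_k)\to F^*$. If $\sigma_k\le\sigma\le D/(\sqrt2\lambda)$, then*

$$\mathbb EF(x_N)-F^*\le\frac{30R^2}{\lambda(N+1)^2}+1000\,\sigma D .$$

*Proof.* The iteration is (IA) with $e_k=-\lambda\zeta_k$ and exact subgradients. The point $x_{k+1}$ is within $\|e_k\|$ of the noiseless update, which is determined by the past. So $\mathbb E\langle e_k,x_{k+1}-z\rangle\le\lambda^2\sigma_k^2$ for every bounded $z$ determined by the past.

Taking expectations in (4) and (9) therefore gives the same recursions for the expected quantities, with $\varepsilon_k=0$ and $\delta_k^2=2\lambda^2\sigma_k^2$. In the proof of Lemma 2, norms are then taken in $L^2$. Hence (3) and (7) hold for $\mathbb EE_N$, and we conclude as in Theorems 2 and 3. □

## 5 Sharpness of the results

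In this section $f=0$, $\lambda=1$, and the inertia is standard. We identify $\mathbb R^2$ with $\mathbb C$. Examples with errors of type 3 are also examples for type 1.

We prescribe the trajectory and compute the errors it requires. Any sequence in $\operatorname{dom}F$ is a run with errors of type 3 and precisions $\operatorname{dist}(d_k,\partial F(x_{k+1}))$. It is also a run with errors of type 2 and precisions $\sqrt{2\Gamma(x_{k+1},d_k)}$, where

$$\Gamma(x,d)=\sup_z\{F(x)+\langle d,z-x\rangle-F(z)\}.$$

Both statements require the precisions to be finite. If $F$ is $C^2$ near $x$ with positive definite Hessian, then

$$\Gamma(x,d)=O(\|d-\nabla F(x)\|^2)\qquad\text{as }d\to\nabla F(x). \tag{12}$$

If the points $x_j=X(j)$, for $j=k-1,k,k+1$, lie on a curve $X$ with locally Lipschitz derivative, then

$$d_k=-\int_{-1}^1(1-|s|)X''(k+s)\,ds-(1-\beta_k)\int_{-1}^0X'(k+s)\,ds. \tag{13}$$

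### 5.1 Errors of fixed size

**Theorem 5.** *There is $c>0$ with the following property. Let $0<\tau\le D$ and $N\ge1$. There are a convex function $F$ on $\mathbb R^2$, whose domain is the disc with center $x^*$ and radius $D$, and a run from $x_0=x^*$ with errors of type 3 and precision $\tau$, such that*

$$F(x_k)-F^*\ge c\min\{N^2\tau^2,\tau^{2/3}D^{4/3}\}\qquad\text{for all }k\ge N .$$

*The same holds for errors of type 2, with the lower bound $c\min\{N\tau^2,\tau D\}$.*

*Proof.* Let $1\le M\le N$, $\omega=M^{-1/2}$ and $0<A\le D$. Take $F(x)=\omega^2|x|^2/2$ for $|x|\le D$, and $F=+\infty$ elsewhere. Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put

$$X(t)=A\,\chi(t/M)\,e^{i\omega t},\qquad x_k=X(k).$$

With absolute constants, for $t\ge0$,

$$X''+\omega^2X=O(A\omega^3),\qquad X'=O\big(A\omega\min\{1,t/M\}\big).$$

By (1) and (13), there is an absolute constant $C\ge1$ such that

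$$|d_k-\omega^2x_{k+1}|\le CA\omega^3\qquad\text{for all }k\ge0 .$$

Moreover, $\Gamma(x_{k+1},d_k)\le|d_k-\omega^2x_{k+1}|^2/(2\omega^2)$. So the run has precision $CAM^{-3/2}$ for type 3, and precision $CA/M$ for type 2. For $k\ge M$ we have $F(x_k)=A^2/(2M)$.

For type 3, choose $M=\min\{N,(D/\tau)^{2/3}\}$ and $A=\tau M^{3/2}/C$. For type 2, choose $M=\min\{N,D/\tau\}$ and $A=\tau M/C$. In both cases $A\le D$, and the claim holds with $c=1/(2C^2)$. □

In particular, the entries $o(1)$ in the table of Section 1 cannot be replaced by $O(1)$.

### 5.2 Vanishing errors

**Theorem 6.** *Let $F_m(x)=|x|^m/m$ on $\mathbb R^2$.*

1. *Let $0<q\le3/2$ and $\gamma>2q/3$. For some $m>2$ there is a run for $F_m$, with errors of type 3 and precision $O(k^{-q})$, such that $k^\gamma F_m(x_k)\to\infty$. For $3/2<q<2$ there is such a run with $F_m(x_k)\asymp k^{2-2q}$.*
2. *Let $0<q\le1$ and $\gamma>q$. For some $m>2$ there is a run for $F_m$, with errors of type 2 and precision $O(k^{-q})$, such that $k^\gamma F_m(x_k)\to\infty$. For $1<q<3/2$ there is such a run with $F_m(x_k)\asymp k^{1-2q}$.*
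3. *Let $1\le m<4/3$ and $q=(4-3m)/(4-2m)>0$. There is a run for $F_m$, with errors of type 3 and precision $O(k^{-q})$, such that $F_m(x_k)\to\infty$. For the Euclidean norm, $q=1/2$.*
4. *There are a proper, convex and lower semicontinuous $F$ on $\mathbb R^3$ with minimum $0$, and a run with $F(x_k)=3/2$ for all $k$. Its errors are simultaneously of type 3 with precision $O(1/k)$, and of type 2 with precision $O(k^{-1/2})$.*

*Proof.* For $s\ne0$ and $0<b\le1/2$, consider the spiral

$$X(t)=T^s\exp\Big(\frac{iT^{1-b}}{1-b}\Big),\qquad T=t+1 .$$

Write $r=T^s$ and $\omega=T^{-b}$. Since $1/T\le\omega^2$, we have $X'=O(r\omega)$ and $X''=-\omega^2X+O(r\omega^3)$. For $x_k=X(k)$, formulas (1) and (13) give

$$d_k=\omega^2x_{k+1}+O(r\omega^3), \tag{14}$$

where $r$ and $\omega$ are evaluated at $t=k+1$.

Suppose that $m=2-2b/s\ge1$. Then $\nabla F_m(x_{k+1})=r^{m-2}x_{k+1}=\omega^2x_{k+1}$. Thus $F_m(x_k)\asymp k^{2s-2b}$, and the type 3 precision is $O(k^{s-3b})$.

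If $m>1$, then $\Gamma$ is finite everywhere. By (14), the relative difference between $d_k$ and $\nabla F_m(x_{k+1})$ is $O(\omega)$. Homogeneity, rotation invariance and (12) give

$$\Gamma(x_{k+1},d_k)=O(r^m\omega^2)=O(r^2\omega^4).$$

So the type 2 precision is $O(k^{s-2b})$.

Assertions 1–3 now follow from these choices, in which $\sigma>0$ is small:

| Case | $s$ | $b$ | Order of $F_m(x_k)$ |
|---|---|---|---|
| Type 3, $q\le3/2$ | $-\sigma$ | $(q-\sigma)/3$ | $k^{-2q/3-4\sigma/3}$ |
| Type 3, $q>3/2$ | $3/2-q$ | $1/2$ | $k^{2-2q}$ |
| Type 2, $q\le1$ | $-\sigma$ | $(q-\sigma)/2$ | $k^{-q-\sigma}$ |
| Type 2, $q>1$ | $1-q$ | $1/2$ | $k^{1-2q}$ |
| Assertion 3 | $1/(2-m)$ | $1/2$ | $k^{m/(2-m)}$ |

For assertion 4, define on $\mathbb C\times\mathbb R$

$$F(z,h)=\frac{|z|^4}{24h^2}\qquad\text{for }h>0,$$

with $F(0,0)=0$ and $F=+\infty$ elsewhere. Up to a constant factor, this is the square of the closed perspective function $|z|^2/h$. Hence it is convex and lower semicontinuous, with minimum $0$.

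Take the spiral with $s=b=1/2$ and set $x_k=(\sqrt6X(k),k+1)$. Then $F(x_k)=3/2$. With $T=k+2$,

$$\nabla F(x_{k+1})=\Big(\frac{\sqrt6X(k+1)}T,\ -\frac3T\Big).$$

The last coordinate of $d_k$ is $\beta_k-1$. By (1) and (14),

$$d_k-\nabla F(x_{k+1})=\big(O(T^{-1}),\ O(T^{-2}\log T)\big).$$

This proves the claim for type 3.

The function $F$ is invariant under rotations of $z$ and under $(z,h)\mapsto(\sqrt Tz,Th)$. Therefore $\Gamma(x_{k+1},d_k)=\Gamma(\bar x,\bar d_k)$, where $\bar x=(\sqrt6,1)$ and $\bar d_k=\nabla F(\bar x)+O(T^{-1/2})$. The Hessian at $\bar x$ equals $1$ in the tangential direction. In the variables $(|z|,h)$ it is

$$\begin{pmatrix}3&-2\sqrt6\\-2\sqrt6&9\end{pmatrix}.$$

It is positive definite, so (12) gives $\Gamma(x_{k+1},d_k)=O(1/k)$ for large $k$.

Finally, $\Gamma(x_{k+1},d_k)$ is finite for every $k$. Indeed, maximizing first over $z$ leaves a function of the form $C_k+C_k'h^{2/3}-(1-\beta_k)h$, which is bounded above on $h\ge0$. □

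Assertions 1 and 2 show that the exponents in Theorem 4 are optimal. Assertion 3 shows that the growth exponent $4/3$ and the condition $o(k^{-1/2})$ in Theorem 3 are sharp. Assertion 4 shows that coercivity cannot be dropped, and that the first row of the table in Section 1 is sharp.

**Remark 2.** Güler's initialization corresponds to some $t_0>1$; see [17, Section 5]. In Lemma 2 this changes the constants and adds $2\lambda t_0(t_0-1)(F(x_0)-F^*)$ to $R^2$. It leaves (1) valid, so Theorems 3, 4 and 6 apply to it as well.

For constant stepsizes, the status of Güler's statement is therefore as follows.

- Convergence for $q>1/2$ is true for coercive functions.
- Without coercivity, convergence can fail for every $q\le1$.
- For coercive functions, the rate $O(k^{-2})+O(k^{1-2q})$ is true when $1/2<q\le3/4$, and false when $3/4<q<2$.

## 6 Other forms of the algorithm

Salzo and Villa embed Güler's method in a larger family [17, Section 5]. With constant stepsize, constant parameter $a\in(0,2]$ and $y_0=x_0\in\operatorname{dom}F$, it reads

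$$\left\lfloor\begin{array}{l}x_{k+1}\approx\operatorname{prox}_{\lambda F}(y_k),\\[1mm] y_{k+1}=x_{k+1}+\dfrac{t_k-1}{t_{k+1}}(x_{k+1}-x_k)+(1-a)\dfrac{t_k}{t_{k+1}}(y_k-x_{k+1}).\end{array}\right. \tag{15}$$

The value $a=1$ gives the algorithm studied above, and $a=2$ gives Güler's second algorithm. With exact computations, every member has the rate $O(1/k^2)$. Under errors they behave differently.

**Theorem 7.** *Consider (15) for functions with bounded domain.*

1. *If $0<a<2$, then $F(x_k)\to F^*$ under all errors of type 1 with $\tau_k\to0$.*
2. *If $a=2$, convergence can fail on $\mathbb R$. The errors can be taken simultaneously of type 3 with precision $O(1/k)$, and of type 2 with precision $O(k^{-1/2})$.*

*Proof.* 1. Let $\operatorname{dom}F$ lie in the ball with center $x^*$ and radius $D$. Below, $c$ and $C$ denote positive constants depending only on $a$. Put $p_k=y_k-x_k$ and $\tilde p_k=p_k-ad_k$. Then

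$$v_{k+1}=p_k-d_k,\qquad p_{k+1}=\beta_{k+1}\tilde p_k+\frac{1-a}{t_{k+1}}d_k .$$

For this proof, redefine

$$E_k=F(x_k)-F^*+\frac{\|p_k\|^2}{2a},\qquad V_k=\frac{\langle p_k,x_k-x^*\rangle}a,\qquad\Delta_k^2=\|d_k\|^2+(1-\beta_{k+1})\|\tilde p_k\|^2 .$$

Since $\beta_{k+1}+1/t_{k+1}\le1$, convexity gives $\|p_{k+1}\|^2\le\beta_{k+1}\|\tilde p_k\|^2+\|d_k\|^2/t_{k+1}$. Since $\|v_{k+1}\|\le2D$, the error criterion gives $F(x_{k+1})-F(x_k)\le\langle d_k,p_k-d_k\rangle+o(1)$. Combining these, for large $k$,

$$\begin{aligned}E_{k+1}&\le E_k-\Big(1-\frac a2-\frac1{2at_{k+1}}\Big)\|d_k\|^2-\frac{1-\beta_{k+1}}{2a}\|\tilde p_k\|^2+o(1)\\&\le E_k-c\Delta_k^2+o(1).\end{aligned}$$

Both $\|p_{k+1}-p_k\|$ and $\|p_{k+1}-v_{k+1}\|$ are at most $C\Delta_k$. Therefore

$$\begin{aligned}a(V_{k+1}-V_k)&=\langle p_{k+1}-p_k,x_k-x^*\rangle+\langle p_{k+1},v_{k+1}\rangle\\&\ge\tfrac12\|p_{k+1}\|^2-C(D\Delta_k+\Delta_k^2).\end{aligned}$$

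Also, $F(x_{k+1})-F^*\le D\Delta_k+o(1)$. Hence

$$E_{k+1}\le V_{k+1}-V_k+C(D\Delta_k+\Delta_k^2)+o(1),\qquad|V_k|\le CD\sqrt{E_k}.$$

For all small $\eta>0$, adding $\eta$ times this inequality to the energy inequality gives

$$(E_{k+1}-\eta V_{k+1})+\eta E_{k+1}\le(E_k-\eta V_k)+C\eta^2D^2+o(1).$$

Since $\eta|V_k|\le\frac12E_k+C\eta^2D^2$, we can iterate as in Theorem 1. This yields $\limsup E_k\le C\eta D^2$, and it remains to let $\eta\to0$.

2. Let $\lambda=1$, and let $F(x)=x$ on $[0,1]$ and $F=+\infty$ elsewhere. Then $\operatorname{prox}_F(y)$ is the projection of $y-1$ onto $[0,1]$. Consider the sequences of period three

$$(x_k)=(0,1,0,\dots),\qquad(\bar y_k)=(2,1,-2,\dots).$$

They satisfy $x_{k+1}=\operatorname{prox}_F(\bar y_k)$ and $\bar y_{k+1}+\bar y_k=3x_{k+1}-x_k$.

Let $y_k$ be generated from this sequence $(x_k)$ by (15) with $a=2$, and put $\xi_k=t_k(y_k-\bar y_k)$. Substitution gives

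$$\xi_{k+1}+\xi_k=(t_{k+1}-t_k)(x_{k+1}-\bar y_{k+1})-(x_{k+1}-x_k).$$

A sequence of period three multiplied by $(-1)^k$ has bounded partial sums, and $t_{k+1}-t_k$ is monotone and bounded. By Abel summation, $(\xi_k)$ is bounded.

Thus $x_{k+1}=\operatorname{prox}_F(y_k+e_k)$ with $e_k=\bar y_k-y_k=O(1/k)$, which is the claim for type 3. The domain has diameter one, so $d_k\in\partial_{|e_k|}F(x_{k+1})$, which is the claim for type 2. Yet $F(x_k)-F^*=1$ for infinitely many $k$. □
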